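# Reachable Sets of One-Dimensional Reaction–Diffusion Equations with a Monotone Initial State and an Arbitrary Reaction Term

Claude

*Autonomous unpublished manuscript*

**Abstract**—Certified enclosures for reaction–diffusion equations start from a given family of reaction terms. We ask how large the reachable set becomes when this family is enlarged. We treat the scalar equation $\partial_tu=d\,\partial_{xx}u+f(u)$ on an interval, with Neumann conditions and a fixed Lipschitz, nondecreasing, nonconstant initial state. The reaction leaves $[0,M]$ invariant and depends on neither space nor time. For every $d,T>0$, we prove that any strictly increasing values in $(0,M)$, prescribed at finitely many points, are attained exactly at time $T$ with a polynomial reaction. No other values are attained. Hence the $L^2$ closure of the reachable set consists of all nondecreasing profiles with values in $[0,M]$. For a nondegenerate initial state and monotone targets within its range, the worst-case $L^2$ error under the constraint $|f'|\le\Lambda$ is of order $\Lambda^{-1/4}$, up to a factor $\sqrt{\log\Lambda}$. The construction has three steps: 1) fronts with prescribed speeds, 2) a delayed amplification, and 3) a topological correction.

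## I. Introduction

In a reaction–diffusion model, the reaction term is often the least certain ingredient. Reachability analysis accounts for this by enclosing all the states that a family of reactions can produce. It is then natural to ask which conclusions come from the chosen family and which hold for every reaction.

Ouchdiri, Maghenem, Benjelloun and Saoud [1] propose enclosures for one-dimensional equations whose reaction is a finite sum $\sum_l\theta_l(p)f_l(u)$ with constant uncertain parameters. Their error bounds grow with the Lipschitz constant of the reaction, and both of their examples start from monotone states. They do not ask which states such families can reach. In the related inverse problem, Kaltenbacher and Rundell [2] reconstruct $f$ from a final state assumed to come from some reaction. Cannarsa, Floridia and Khapalov [3] steer a one-dimensional equation approximately to any state with the same sign pattern. Their control is a coefficient depending on $x$ and $t$, and their horizon depends on the target. Without diffusion, our question becomes that of embedding a monotone map in an autonomous flow, studied by Fort [4] and by De Nitti and Fernández-Real [5]. With diffusion, we know of no earlier description of the attainable final states.

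For a nonconstant monotone initial state, we determine exactly the values that the final state can take at finitely many points. Strict monotonicity and the bounds $0<u<M$ are the only restrictions (Theorem 1). For nondegenerate initial states and targets within their range, we also find the sharp exponent relating accuracy to the Lipschitz constant (Theorem 2).

There are two obstacles. Making the target an equilibrium does not suffice, because nonconstant equilibria are unstable [6]. Also, a solution cannot cross a zero of $f$ outside the range of its initial state, so stable zeros cannot hold a staircase in place there. Inside that range we use slow fronts. This part adapts the barriers of Fife and McLeod [7] and the generation and propagation analysis of Chen [8] and Alfaro, Hilhorst and Matano [9]. Jerrard [10] used potentials with many wells to move level sets. Outside the range, we let an exponentially small perturbation grow so that it takes the required shape just at time $T$.

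Section II sets up the problem and the construction. Section III contains the results and their proofs. Section IV applies them to the examples of [1], and Section V lists what remains open.

**Notation.** We write $\mathrm{Lip}(f)$ for the Lipschitz constant, $\|\cdot\|_\infty$ for the supremum norm, and $s_+:=\max(s,0)$. The set $\mathcal M[\alpha,\alpha']\subset L^2(\Omega)$ consists of the nondecreasing functions with values in $[\alpha,\alpha']$. Finally,
$$\mathcal S_n:=\{v\in\mathbb R^n:0<v_1<\dots<v_n<M\}.$$

## II. Steering by the Reaction Term

Fix $L,M,d,T>0$ and $\Omega=(0,L)$. Let $u(x,t;f)$ solve
$$
\Sigma:\quad\begin{cases}\partial_tu=d\,\partial_{xx}u+f(u)&\text{in }\Omega\times(0,T],\\ \partial_xu=0&\text{on }\partial\Omega\times(0,T],\\ u=u_0&\text{at }t=0.\end{cases}
$$

**Assumption 1.** The function $u_0:\overline\Omega\to[0,M]$ is Lipschitz and nondecreasing, and $a:=u_0(0)<b:=u_0(L)$.

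As in [1], the admissible class $\mathcal F$ consists of the $f\in C^1([0,M])$ with
$$f(0)\ge0\ge f(M).\tag{1}$$
The reachable sets are
$$\mathcal R(T):=\{u(\cdot,T;f):f\in\mathcal F\},\qquad \mathcal R_\Lambda(T):=\{u(\cdot,T;f):f\in\mathcal F,\ \|f'\|_\infty\le\Lambda\}.$$

**Remark 1.** Replacing $(T,f)$ by $(dT,f/d)$, we take $d=1$ in the lemmas, propositions and proofs. We call $(x,u)\mapsto(L-x,M-u)$ the *reflection*. It preserves Assumption 1 and (1). Nonincreasing initial states are covered by $x\mapsto L-x$.

We also use Lipschitz reactions satisfying (1). They give classical solutions with values in $[0,M]$, so they may be extended to $\mathbb R$ in any Lipschitz way. By comparison,
$$\|u(\cdot,T;f)-u(\cdot,T;\tilde f)\|_\infty\le Te^{\mathrm{Lip}(f)T}\|f-\tilde f\|_\infty.\tag{2}$$
Standard linear parabolic theory [11] is used throughout.

**Lemma 1.** *For $f\in\mathcal F$, we have $\partial_xu(\cdot,T)>0$ in $\Omega$ and $0<u(\cdot,T)<M$ on $\overline\Omega$. If $f'\le\Lambda$ and $\Lambda T\ge1$, then $\partial_xu(\cdot,T)\le M\sqrt\Lambda$.*

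*Proof.* The function $q=\partial_xu$ solves $q_t=q_{xx}+f'(u)q$, vanishes on $\partial\Omega$, and starts from $u_0'\ge0$, which is not identically zero. The strong maximum principle and Hopf's lemma, applied to $q$, $u$ and $M-u$, give the strict inequalities. Since $\int_\Omega q\le M$, comparison with the heat kernel of $\mathbb R$ on $[T-1/\Lambda,T]$ gives $q(\cdot,T)\le eM\sqrt{\Lambda/(4\pi)}\le M\sqrt\Lambda$. ∎

Write $\mathcal N_fz:=z_t-z_{xx}-f(z)$. We need the following form of the comparison principle.

**Lemma 2.** *Let $D=\{t_1\le t\le t_2,\ \alpha_1(t)\le x\le\alpha_2(t)\}\subset\overline\Omega\times[0,T]$, with $\alpha_1,\alpha_2$ piecewise affine. Let $z\in C(D)$ be piecewise smooth for $t>t_1$, with pieces separated by finitely many lines $x=\xi+ct$. Suppose that:*

- *$\mathcal N_fz\ge0$ on each piece, and $z_x$ has no upward jump as $x$ increases;*
- *$u\le z$ at $t=t_1$;*
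- *at each lateral boundary point, either $u\le z$, or $x\in\partial\Omega$ and the outward derivative of $z$ is nonnegative.*

*Then $u\le z$ in $D$. The symmetric statement holds for subsolutions.*

*Proof.* Multiply $\mathcal N_fu-\mathcal N_fz\le0$ by $(u-z)_+$ and integrate by parts. The boundary and jump terms have the favourable sign, so $\frac{d}{dt}\int(u-z)_+^2\le2\,\mathrm{Lip}(f)\int(u-z)_+^2$. Apply Gronwall's lemma. ∎

### A. Step 1: Fronts with Prescribed Speeds

Let $V(\zeta):=(1+e^{-\zeta})^{-1}$ and $F(s;k):=s(1-s)(2s-1-k)$. Then
$$V'=V(1-V),\qquad V''+kV'+F(V;k)=0.\tag{3}$$
We have $\partial_sF=6s(1-s)-1+k(2s-1)$. Hence, for $|k|\le1/10$,
$$|\partial_sF|\le2\ \text{ on }[0,1],\qquad \partial_sF\le-\tfrac12\ \text{ on }[0,\tfrac1{20}]\cup[\tfrac{19}{20},1].\tag{4}$$

Take levels $0\le h_0<\dots<h_N\le M$ with $h_0\le a$ and $h_N\ge b$. Put $\Delta_j:=h_j-h_{j-1}$ and $m_j:=(h_{j-1}+h_j)/2$. Given starting points $\xi_j\in\Omega$ and end points $y_j\in[-L,2L]$, let
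$$c_j:=(y_j-\xi_j)/T,\qquad\gamma_j(t):=\xi_j+c_jt.$$
For $\varepsilon>0$, define
$$f_\varepsilon(h_{j-1}+\Delta_js):=\varepsilon^{-2}\Delta_jF(s;\varepsilon c_j),\qquad s\in[0,1],\quad 1\le j\le N,\tag{5}$$
and $f_\varepsilon:=0$ outside $[h_0,h_N]$. By (3), the band $[h_{j-1},h_j]$ carries a front of width $\varepsilon$ and speed $c_j$.

### B. Step 2: Delayed Amplification

Suppose that $h_N<M$ and that values above $h_N$ are required to the right of a point $y\in[0,L)$. Let $\gamma$ be the affine function with $\gamma(0)=\xi_N$ and $\gamma(T)=y$. For $\lambda>0$, let $W_\lambda$ solve the heat equation in
$$D_y:=\{0\le t\le T,\ \gamma(t)\le x\le2L-\gamma(t)\},$$
with $W_\lambda=e^{-\lambda t}$ on the parabolic boundary. It is continuous on $D_y$, smooth for $t>0$, and even about $x=L$.

**Lemma 3.** *We have $e^{-\lambda t}\le W_\lambda\le1$, and $|\partial_xW_\lambda|\le C_W$ for $t\ge T/2$, with $C_W$ independent of $\lambda$. As $\lambda\to\infty$, $W_\lambda(\cdot,T)$ converges uniformly on $[y,L]$ to a strictly increasing function $W$ with $W(y)=0$.*

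*Proof.* The first bounds follow from the maximum principle. The gradient bound follows from boundary Schauder estimates, because $e^{-\lambda t}$ is bounded in $C^2([T/4,T])$ uniformly in $\lambda$.

As $\lambda$ increases, $W_\lambda$ decreases to a solution $W_\infty$ of the heat equation. For each $t\ge T/2$, the convergence is uniform in $x$ and $W_\infty(\gamma(t),t)=0$. The limit is positive in the interior, since it dominates the solution with zero lateral data and a small nonnegative bump as initial datum.

For small $\delta>0$, consider $W_\lambda(x+\delta,t)-W_\lambda(x,t)$ on $\gamma(t)\le x\le L-\delta/2$. It is nonnegative on the left side and zero on the right side and at $t=0$, so it is nonnegative. Thus $\partial_xW_\infty\ge0$ for $x<L$. This derivative is positive somewhere at $t=T/2$. By the strong maximum principle, it is positive on $(y,L)$ at $t=T$. ∎

Call a smooth function $\Phi:\mathbb R\to(-\infty,M)$ a *read-out* if $\Phi'>0$, $\Phi(w)=h_N+w$ for $w\le w_0$ with some $w_0>0$, and $\Phi(w)=M-1/w$ for large $w$. Define $g$ on $[h_N,M]$ by
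$$g(\Phi(w)):=\lambda\,(w+e^{-\lambda T})\,\Phi'(w)\quad(w\ge0),\qquad g(M):=0.\tag{6}$$
This function is continuous at $M$. It is Lipschitz because $g'(\Phi(w))=\lambda[1+(w+e^{-\lambda T})\Phi''/\Phi']$ is bounded.

If values below $h_0$ are required, define $g$ on $[0,h_0]$ by the reflected construction, with the same $\lambda$. On a side where no values are required, set $g:=0$. Finally, let $g$ be affine on $[h_0,h_N]$ and zero outside $[0,M]$. Its slope on $[h_0,h_N]$ is at most $2\lambda e^{-\lambda T}/(h_N-h_0)$, which is at most $\lambda$ for large $\lambda$.

### C. Step 3: Exact Values and Polynomial Reactions

We use the Poincaré–Miranda theorem [12]: a continuous map $G:[-1,1]^n\to\mathbb R^n$ has a zero if $p_iG_i(p)\ge0$ whenever $|p_i|=1$.

**Lemma 4.** *Let $p\mapsto f_p$ be continuous from $[-1,1]^n$ to $C([0,M])$. Suppose that the $f_p$ satisfy (1), have a common Lipschitz bound, and obey*
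$$p_i\big(u(x_i,T;f_p)-v_i\big)>0\quad\text{whenever }|p_i|=1.\tag{7}$$
*Then every $\tilde v$ in a neighbourhood of $v$ equals $(u(x_i,T;f))_{i\le n}$ for some polynomial $f\in\mathcal F$. The degree and coefficients are bounded over this neighbourhood.*

*Proof.* By (2) and compactness, (7) holds with a uniform margin. The Bernstein polynomial $B_kf_p$ on $[0,M]$ depends continuously on $p$ and has the same endpoint values as $f_p$. It also satisfies
$$\mathrm{Lip}(B_kf_p)\le\mathrm{Lip}(f_p),\qquad\|B_kf_p-f_p\|_\infty\le M\,\mathrm{Lip}(f_p)/\sqrt k.\tag{8}$$
For large $k$ and $\tilde v$ near $v$, (7) therefore holds for $B_kf_p$ and $\tilde v$. Apply the Poincaré–Miranda theorem. ∎

## III. Main Results

Two propositions describe what Steps 1 and 2 achieve. We prove them after deriving the theorems. Put $\ell:=\log(1/\varepsilon)$ and $t_0:=32\varepsilon^2\ell$.

**Proposition 1.** *Let Assumption 1 hold. There are $C_0,\varepsilon_0>0$, depending only on $L$ and $T$, with the following property. Let*
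$$\varepsilon\le\varepsilon_0,\qquad\varepsilon\le\beta\le\varepsilon^{2/5},\qquad\rho\ge C_0(\varepsilon\ell+\beta^3/\varepsilon).$$
*Let $f=f_\varepsilon+g$, where $g$ is Lipschitz and vanishes outside $(0,M)$. Suppose that, for all applicable $j$:*

- *(H1) $8\rho\le\xi_j\le L-8\rho$, $\ \xi_{j+1}-\xi_j\ge8\rho$, and $y_{j+1}-y_j\ge8\rho$;*
- *(H2) $\Delta_j\ge20M\beta$ and $\pm\big(u_0(\xi_j\pm\rho)-m_j\big)\ge C_0\varepsilon\Delta_j$;*
- *(H3) $\mathrm{Lip}(g)\le\varepsilon^{-2}$ and $C_0\varepsilon\|g\|_\infty\le\beta^2\Delta_j$.*

*Then, for $x\in\overline\Omega$ and $t_0\le t\le T$,*
$$u(x,t)\le h_{j-1}+2M\beta^2\quad\text{if }x\le\gamma_j(t)-4\rho,\tag{9}$$
$$u(x,t)\ge h_j-2M\beta^2\quad\text{if }x\ge\gamma_j(t)+4\rho,\tag{10}$$
$$u(x,t)\le h_N+C_0\|g\|_\infty\big(x-\gamma_N(t)+4\rho\big)_+\quad\text{if }\gamma_N(t)\ge4\rho.\tag{11}$$

**Proposition 2.** *Fix levels with $h_N<M$, the points $\xi_j$, a point $y\in[0,L)$, a read-out $\Phi$, and $\sigma>0$. Let $g$ be as in Step 2. For every sufficiently large $\lambda$ there is $\rho_0>0$ such that*
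$$|u(x,T;f_\varepsilon+g)-\Phi(W(x))|\le\sigma\qquad(y+\sigma\le x\le L)$$
*whenever the hypotheses of Proposition 1 hold with $\rho\le\rho_0$ and $|y_N-y|\le4\rho$.*

*The threshold for $\lambda$ depends on $\Phi$ only through $w_0$ and upper bounds for $\Phi'$ and $|\Phi''/\Phi'|$. The number $\rho_0$ depends in addition on $\lambda$ and an upper bound for $\mathrm{Lip}(g)$.*

**Theorem 1.** *Let Assumption 1 hold, and let $d,T>0$.*

*(i) For any $0\le x_1<\dots<x_n\le L$,*
$$\big\{(u(x_1,T;f),\dots,u(x_n,T;f)):f\in\mathcal F\big\}=\mathcal S_n.$$
*Every point of $\mathcal S_n$ is attained with a polynomial $f$. On each compact subset of $\mathcal S_n$, the degree and coefficients can be kept bounded.*

*(ii) The closure of $\mathcal R(T)$ in $L^2(\Omega)$ is $\mathcal M[0,M]$. Its closure in $C(\overline\Omega)$ is $\mathcal M[0,M]\cap C(\overline\Omega)$.*

*Proof.* Lemma 1 gives the inclusions "$\subseteq$". Two nondecreasing functions that agree on a mesh containing $0$ and $L$ differ by at most the largest increment on that mesh. Thus (ii) follows from (i), by approximating a target with continuous, strictly increasing functions valued in $(0,M)$.

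For (i), fix $v\in\mathcal S_n$. By Lemma 4 and compactness, it suffices to construct a family satisfying (7). We may add nodes, so assume $n\ge2$.

*Case 1: $v_1\le b$ and $v_n\ge a$.* After inserting a node if necessary, some values lie in $[a,b]$. Denote them by $v_{k+1},\dots,v_{k+N}$, and choose levels with
$$h_{j-1}<v_{k+j}<h_j.$$
Take $h_0=0$ if $a=0$, and $h_0$ slightly below $a$ otherwise. Choose $h_N$ symmetrically. Then all $m_j$ lie in $(a,b)$, and the remaining $v_i$ lie outside $[h_0,h_N]$.

Only countably many values are taken more than once by $u_0$. Each $m_j$ depends on a level that can still be varied, because $N=n\ge2$ when $[a,b]=[0,M]$. We can therefore arrange that each $m_j$ has a unique preimage $\xi_j\in\Omega$.

If some $v_i$ exceeds $h_N$, apply Step 2 with $y=x_{k+N}$. The numbers $W(x_i)$, $i>k+N$, are positive and strictly increasing. Hence there is a read-out with $\Phi(W(x_i))=v_i$ for these $i$. Choose smooth bumps $\chi_i$ with disjoint compact supports in $(0,\infty)$ and $\chi_i(W(x_i))=1$. For small $\delta>0$, the functions
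$$\Phi_p:=\Phi+\delta\sum_{i>k+N}p_i\chi_i,\qquad p\in[-1,1]^n,$$
are read-outs with uniform bounds and a common $w_0$. Treat values below $h_0$ by reflection. Set
$$y_j:=x_{k+j}-4\rho\,p_{k+j},$$
and let $f_p=f_\varepsilon+g$ be the resulting reaction.

Fix $\sigma$ smaller than $\delta/2$ and than every gap between nodes. Choose $\lambda$ large and then $\rho$ small, so that (H1) and the thresholds of Proposition 2 hold for all $p$. Finally, set $\beta=\varepsilon^{2/5}$ and take $\varepsilon$ small. All hypotheses of Proposition 1 then hold, because $\beta^3/\varepsilon\to0$, $\beta^2/\varepsilon\to\infty$, and $u_0(\xi_j\pm\rho)\ne m_j$.

For $i=k+j$, condition (7) follows from (9) when $p_i=-1$ and from (10) when $p_i=1$. For the other indices, Proposition 2 gives
$$|u(x_i,T;f_p)-v_i-\delta p_i|<\delta/2,$$
which implies (7).

*Case 2: $v_1>b$.* Let $Z:=u(\cdot,\cdot\,;0)$ be the heat flow of $u_0$. Then $|Z_x|\le\mathrm{Lip}(u_0)$, and the numbers $z_i:=Z(x_i,T)$ are strictly increasing. Fix $h\in(b,v_1)$. Choose smooth functions $\psi,\phi$ on $\mathbb R$ with positive derivatives such that:

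- $\psi(s)=s$ for $s\le b$, and $\psi(s)=h-1/s$ near $+\infty$;
- $\phi(s)=-1/s$ near $-\infty$, $\phi(s)=M-h-1/s$ near $+\infty$, and $\phi(z_i)=v_i-h$.

Adding small bumps as before gives $\phi_p$ with $\phi_p'>0$ and $\phi_p(z_i)=v_i-h+\delta p_i$. Define
$$\Psi(s):=\psi(s)+\phi_p(s-\lambda T),\qquad f_p(\Psi(s)):=\lambda\Psi'(s),\qquad f_p(M):=0.$$
The map $\Psi$ is a diffeomorphism onto $(-\infty,M)$. Uniformly in $p$ and $\lambda$,
$$\Big|\frac{\Psi''(s)}{\Psi'(s)}\Big|\le\frac C{1+|s|}+\frac C{1+|s-\lambda T|}.\tag{12}$$
In particular, $f_p$ is Lipschitz and satisfies (1). Put
$$\eta(t):=\lambda^{-1/2}+C'\int_0^t\Big(\frac1{1+\lambda\tau}+\frac1{1+\lambda(T-\tau)}\Big)d\tau,\qquad z^\pm:=\Psi(\lambda t+Z\pm\eta).$$
For fixed $C'$, we have $\eta(T)\to0$ as $\lambda\to\infty$. Moreover,
$$\mathcal N_{f_p}z^\pm=\Psi'\cdot\big[\pm\eta'-(\Psi''/\Psi')Z_x^2\big].$$
When $\eta\le1$, the argument of $\Psi$ is within $M+1$ of $\lambda t$. By (12), a large fixed $C'$ therefore makes $z^+$ a supersolution and $z^-$ a subsolution for all large $\lambda$.

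At $t=0$ the term $\phi_p$ is positive and $O(1/\lambda)$, so $z^-\le u_0\le z^+$. Both barriers satisfy the Neumann conditions. Finally,
$$z^\pm(x_i,T)\to h+\phi_p(z_i)=v_i+\delta p_i$$
uniformly in $p$. Lemma 2 gives (7) for large $\lambda$.

The remaining case $v_n<a$ is the reflection of Case 2. ∎

**Remark 2.** Both the single observation time and the monotonicity of $u_0$ matter. If $u(0,T)>b$, then $u(\cdot,T)\ge u_0$, and comparison forces $u(\cdot,2T)\ge u(\cdot,T)$. So two states cannot in general be prescribed independently. Also, the inequality $u(x,t)\le u(L-x,t)$ on $[0,L/2]$ is preserved by every reaction. An asymmetric one-peaked state satisfying it cannot be steered arbitrarily close to its mirror image, which also has one peak.

The quantitative result needs one more condition.

**Assumption 2.** We have $u_0\in C^1(\overline\Omega)$ and $u_0'(x)\ge\nu\min(x,L-x)$ for some $\nu>0$.

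Define
$$E(\Lambda):=\sup_{v\in\mathcal M[a,b]}\ \inf_{z\in\mathcal R_\Lambda(T)}\|v-z\|_{L^2}.$$
If $[a,b]=[0,M]$, this is the Hausdorff distance between $\mathcal R_\Lambda(T)$ and $\mathcal M[0,M]$.

**Theorem 2.** *Under Assumptions 1 and 2, there are $c,C>0$, depending on $L,M,d,T,u_0$, such that for all large $\Lambda$,*
$$c\,\Lambda^{-1/4}\le E(\Lambda)\le C\,\Lambda^{-1/4}\sqrt{\log\Lambda}.$$
*The upper bound is achieved with polynomial reactions. The lower bound persists if $|f'|\le\Lambda$ is relaxed to $f'\le\Lambda$.*

*Proof.* For the lower bound, let $v$ jump from $a$ to $b$ at $L/2$. The value $u(L/2,T)$ is at distance at least $(b-a)/2$ from $a$ or from $b$. By Lemma 1, $|u(\cdot,T)-v|\ge(b-a)/4$ on an interval of length $(b-a)/(4M\sqrt\Lambda)$. This gives the lower bound.

For the upper bound, set
$$\varepsilon:=\sqrt{2/\Lambda},\qquad\beta:=\varepsilon,\qquad\rho:=2C_0\varepsilon\ell,\qquad g:=0,\qquad n:=\lfloor c_*/\rho\rfloor,$$
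where $c_*:=\min\{L/8,\ (b-a)/(16\,\mathrm{Lip}(u_0))\}$.

Given $v\in\mathcal M[a,b]$, divide $\Omega$ into $n$ equal cells. Let $S=a$ on the first cell and $S=b$ on the last. On each other cell, let $S$ be the midpoint value of $v$, rounded down to $a+\frac{b-a}n\mathbb Z$. Then $S$ is nondecreasing and $\|S-v\|_{L^1}\le4ML/n$.

Let $a=h_0<\dots<h_N=b$ be the values of $S$, let $y_j$ be its jump points, and put $\xi_j:=u_0^{-1}(m_j)$. Since $\Delta_j\ge(b-a)/n$, the choice of $c_*$ gives (H1). For small $\varepsilon$ we also have $\Delta_j\ge20M\beta$.

The set $\{|u_0-m_j|\le\Delta_j/4\}$ lies at distance at least $\Delta_j/(4\,\mathrm{Lip}(u_0))$ from $\partial\Omega$. On it, Assumption 2 gives $u_0'\ge\nu'\Delta_j$, where $\nu':=\nu/(4\,\mathrm{Lip}(u_0))$. Thus
$$\pm\big(u_0(\xi_j\pm\rho)-m_j\big)\ge\Delta_j\min(1/4,\nu'\rho)\ge C_0\varepsilon\Delta_j$$
for small $\varepsilon$, independently of $v$. Proposition 1 therefore applies.

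Since $f_\varepsilon(a)=f_\varepsilon(b)=0$, we have $a\le u\le b$. Extend $S$ to $\mathbb R$ by its end values. Then (9) and (10) give, almost everywhere,
$$S(x-4\rho)-2M\varepsilon^2\le u(x,T)\le S(x+4\rho)+2M\varepsilon^2.$$
Consequently,
$$\|u(\cdot,T)-v\|_{L^2}^2\le M\|u(\cdot,T)-v\|_{L^1}\le C\rho.$$
By (4), $\mathrm{Lip}(f_\varepsilon)\le\Lambda$. By (2) and (8), we may replace $f_\varepsilon$ with a Bernstein polynomial. ∎

### A. Proof of Proposition 1

Let $\kappa:=1+2L/T$ and $C_0:=\max\{264,\ 600T,\ \kappa,\ 4e^{\kappa L}\}$. Take $\varepsilon_0$ so small that $\beta\le1/50$, $C_0\varepsilon\le1/10$ and $t_0<T$. Then $\varepsilon|c_j|\le C_0\varepsilon\le1/10$. With $R:=4\log(1/\beta)\le4\ell$, the hypotheses give
$$\varepsilon R+|c_j|t_0\le\frac\rho4,\qquad t_0\le\frac\rho4,\qquad\frac{600\beta^3T}\varepsilon\le\rho,\qquad\frac{\varepsilon^2\|g\|_\infty}{\Delta_j}\le\frac{\beta^3}{32}.\tag{13}$$
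Since $F(1-s;k)=-F(s;-k)$, estimate (10) is the reflection of (9). We prove (9) and (11).

#### 1) Formation of the fronts

We claim that
$$u(x,t_0)\le h_{j-1}+\Delta_j\beta^3\qquad\text{for }x\le\xi_j-3\rho/2.\tag{14}$$
Let $Y'=f(Y)$ with $Y(0)=m_j-C_0\varepsilon\Delta_j$, and write $Y=h_{j-1}+\Delta_js$. On the interval $\beta^3/2\le s\le\frac12-C_0\varepsilon$,
$$F(s;\varepsilon c_j)\le-\tfrac12s(\tfrac12-s),\qquad s(\tfrac12-s)\ge\beta^3/8.$$
By (13), $\varepsilon^2s'\le-\frac14s(\frac12-s)$ there. Equivalently,
$$\varepsilon^2\frac d{dt}\log\frac s{1/2-s}\le-\frac18.$$
The logarithm starts below $\ell$ and is at least $-3\ell$ on this interval. So $s$ reaches $\beta^3/2$ by time $t_0$, and it cannot cross that value upward afterwards.

Since $\mathrm{Lip}(f)\le3\varepsilon^{-2}$, the function
$$Y(t)+Me^{4t/\varepsilon^2}\,\frac{\cosh(x/\varepsilon)}{\cosh((\xi_j-\rho)/\varepsilon)}$$
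is a supersolution. It dominates $u_0$ by (H2) and monotonicity. For $t=t_0$ and $x\le\xi_j-3\rho/2$, its second term is at most
$$2M\varepsilon^{C_0/2-128}\le2M\varepsilon^4\le\Delta_j\beta^3/2.$$
This proves (14).

#### 2) A barrier for one front

Let $\varphi(\zeta):=\beta^3\cosh(\zeta/2)$, so that $\beta^3\le\varphi\le\beta$ on $[-R,R]$. The function $V+\varphi$ is convex on $(-\infty,0]$. Its derivative is negative at $-R$ and positive at $0$, so it has a minimiser $\zeta_-\in(-R,0)$. Define
$$U(\zeta):=(V+\varphi)\big(\max(\zeta,\zeta_-)\big).$$
This function is $C^1$ and nondecreasing. Evaluating $V+\varphi$ at $-R/2$ and at $R$ gives
$$\beta^3\le U(\zeta_-)\le2\beta^2,\qquad U(R)\ge1+\beta/3.\tag{15}$$

Let $\zeta_*\in(0,R)$ solve $U(\zeta_*)=1$. The number $\theta:=1-V(\zeta_*)=\varphi(\zeta_*)$ is at least $\frac12e^{-\zeta_*}$ and at least $\frac12\beta^3e^{\zeta_*/2}$. Hence $\theta^3\ge\beta^6/8$, and
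$$U'(\zeta_*)\ge V'(\zeta_*)\ge\theta/2\ge\beta^2/4.\tag{16}$$

Set
$$\Gamma_j(t):=\gamma_j(t)-2\rho-\frac{600\beta^3t}\varepsilon,\qquad\zeta:=\frac{x-\Gamma_j(t)}\varepsilon,\qquad z_j:=h_{j-1}+\Delta_jU(\zeta).$$
By (13), $\gamma_j-3\rho\le\Gamma_j\le\gamma_j-2\rho$. We claim that
$$\mathcal N_fz_j\ge0\quad\text{for }\zeta\le R\text{ if }j<N,\ \text{ and for }\zeta\le\zeta_*\text{ if }j=N.\tag{17}$$

Let $G(s):=\varepsilon^2\Delta_j^{-1}f_\varepsilon(h_{j-1}+\Delta_js)$ and $\bar k:=\varepsilon c_j-600\beta^3$, so that $|\bar k|\le1/5$. For $\zeta>\zeta_-$, (3) and $|\varphi'|\le\varphi/2$ give
$$
\begin{aligned}
\varepsilon^2\Delta_j^{-1}\mathcal N_{f_\varepsilon}z_j&=600\beta^3V'-\bar k\varphi'-\varphi/4+G(V)-G(V+\varphi)\\
&\ge600\beta^3V'-0.35\,\varphi+G(V)-G(V+\varphi).
\end{aligned}
$$
We bound this normalised residual in three regions.

- If $|\zeta|\le4$, then $V'\ge1/60$ and $\varphi\le4\beta^3$. By (4), the residual is at least $(10-9.4)\beta^3$.
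- If $|\zeta|\ge4$ and $\zeta>\zeta_-$, then $[V,V+\varphi]$ lies in $[0,\frac1{20}]$ or in $[\frac{19}{20},1+\beta]$. Values above $1$ occur only for $j<N$. They belong to the lowest twentieth of the next band, since $\beta\Delta_j\le\Delta_{j+1}/20$. Thus $G'\le-1/2$ almost everywhere on $[V,V+\varphi]$, and the residual is at least $0.15\beta^3$.
- If $\zeta<\zeta_-$, the residual is $-G(U(\zeta_-))\ge\beta^3/2$.

In each region the residual exceeds the bound on $g$ in (13). This proves (17).

#### 3) Induction over the fronts

Let $J_j:=\{t\in[t_0,T]:\gamma_j(t)\ge4\rho\}$. This is an interval starting at $t_0$, and $J_j\subset J_{j+1}$. Estimate (9) is vacuous outside $J_j$. For $t\in J_j$, the point $x=0$ has $\zeta\le-R$, so $\partial_xz_j(0,t)=0$.

We start with $j=N$. Put $K:=e^{\kappa L}\|g\|_\infty$ and $r:=\varepsilon(\zeta-\zeta_*)$. Define $z:=z_N$ for $r\le0$, and
$$z:=h_N+K(1-e^{-\kappa r})/\kappa\qquad\text{for }r\ge0.$$
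On the second piece, $r\le L$ and $f_\varepsilon(z)=0$, and
$$z_t-z_{xx}=Ke^{-\kappa r}(\kappa-\Gamma_N')\ge\|g\|_\infty.$$
By (16) and (H3), $z_x$ does not jump upward at $r=0$. Also, $z_x(L,t)\ge0$.

At $t=t_0$, (14) and (15) give $u\le z$ for $x\le\xi_N-3\rho/2$. For larger $x$, (13) gives $r\ge\rho/4\ge t_0$, so $z\ge h_N+\|g\|_\infty t_0$. This dominates $u$, because $h_N+\|g\|_\infty t$ is a supersolution.

Lemma 2 now gives $u\le z$ on $\overline\Omega\times J_N$, and (11) follows. If $x\le\gamma_N-4\rho$, then $\zeta\le-R$, so (15) gives (9) for $j=N$.

Suppose next that (9) holds for $j+1$. Compare $u$ with $z_j$ on
$$\{t\in J_j,\ 0\le x\le\min(L,\Gamma_j(t)+\varepsilon R)\}.$$
At $t_0$ this region lies in $x\le\xi_j-3\rho/2$, so (14) gives the initial ordering. If its right end is $L$, then $\partial_xz_j\ge0$ there. Otherwise that end satisfies $x\le\gamma_{j+1}-4\rho$, and the induction hypothesis, (H2) and (15) give
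$$u\le h_j+2M\beta^2\le h_j+\Delta_j\beta/3\le z_j.$$
Lemma 2 and (17) give $u\le z_j$. As before, (15) yields (9) for $j$. ∎

### B. Proof of Proposition 2

#### 1) Barriers above the last front

Let $A:=C_W^2\sup|\Phi''/\Phi'|$. On $D_y$, define
$$w^\pm:=e^{\lambda(t-T)}\big(W_\lambda-e^{-\lambda t}\big)\pm\frac A\lambda e^{2\lambda(t-T)},\qquad z^\pm:=\Phi(w^\pm).$$
A direct computation gives
$$z^\pm_t-z^\pm_{xx}-\lambda(w^\pm+e^{-\lambda T})\Phi'(w^\pm)=\Phi'(w^\pm)\,e^{2\lambda(t-T)}\Big[\pm A-\frac{\Phi''}{\Phi'}(w^\pm)\,(\partial_xW_\lambda)^2\Big].$$
For $t\ge T/2$, Lemma 3 shows that the bracket is nonnegative for $z^+$ and nonpositive for $z^-$. The same holds for $t\le T/2$ and large $\lambda$, because then $w^\pm\le e^{-\lambda T/2}(1+A/\lambda)\le w_0$ and $\Phi''(w^\pm)=0$.

We have $w^+\ge0$ and $w^-\ge-A/\lambda$. Take $\lambda$ so large that $A/\lambda\le\Delta_N/8$. The slope of $g$ on $[h_0,h_N]$ is at most $\lambda$, so
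$$g(h_N+w)\ge\lambda(w+e^{-\lambda T})\qquad\text{for }-A/\lambda\le w\le0.$$
Together with (6), this shows that $\mathcal N_gz^-\le0\le\mathcal N_gz^+$. By Lemma 3, for large $\lambda$ we also have
$$|z^\pm(x,T)-\Phi(W(x))|\le\sigma/2\qquad(y\le x\le L).\tag{18}$$
Fix such a $\lambda$.

#### 2) Comparison with the solution

Consider
$$D':=\{t_0\le t\le T,\ \gamma_N(t)+4\rho\le x\le L\}\subset D_y,$$
and let $B$ be the union of its bottom and its left side. Below, $o(1)$ refers to $\rho\to0$, which forces $\varepsilon,\beta,t_0\to0$.

We first show that $u=h_N+o(1)$ uniformly on $B$. The lower bound is (10). On the bottom, $u\le h_N+\|g\|_\infty t_0$. On the left side, (11) gives the upper bound as long as $\gamma_N(t)\ge4\rho$.

For small $\rho$, that condition can fail only if $y=0$, and only after a time $t_1=T-O(\rho)$ at which $\gamma_N(t_1)=4\rho$. By (11), the supersolution
$$h_N+C_0\|g\|_\infty\sqrt{x^2+\rho+2(t-t_1)}+\|g\|_\infty(t-t_1)$$
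dominates $u$ at $t_1$. It gives $u\le h_N+O(\sqrt\rho)$ on the rest of the left side.

Every point of $B$ lies within $8\rho$ of the parabolic boundary of $D_y$, where the continuous function $W_\lambda-e^{-\lambda t}$ vanishes. Thus $z^-\le h_N+o(1)$ on $B$, while $z^+\ge h_N$. So there is $\omega=o(1)$, $\omega\ge0$, such that
$$z^--\omega\le u\le z^++\omega\qquad\text{on }B.$$

Put $\tilde z^\pm:=z^\pm\pm\omega e^{\mathrm{Lip}(g)t}$. These are a supersolution and a subsolution for $g$. Since $\tilde z^+\ge h_N$, we have $f_\varepsilon(\tilde z^+)=0$. For small $\rho$ we have $\tilde z^-\ge h_N-\Delta_N/4$, so $f_\varepsilon(\tilde z^-)\ge0$. They are therefore also barriers for $f_\varepsilon+g$, and both have zero derivative at $x=L$.

Lemma 2 gives $\tilde z^-\le u\le\tilde z^+$ on $D'$. Choose $\rho_0\le\sigma/8$ so small that $\omega e^{\mathrm{Lip}(g)T}\le\sigma/2$. The conclusion follows from (18). Since $\|g\|_\infty\le M\,\mathrm{Lip}(g)$, the thresholds have the stated dependence. ∎

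## IV. Illustrations

We apply the theorems to the two initial states of [1], with $\Omega=(0,1)$ and $T=1$.

**Allen–Cahn initial state.** Here $u_0=0.5+0.1\cos(\pi x)$ and $M=1$. Assumptions 1 and 2 hold after $x\mapsto1-x$. Fix any $d>0$ and the 100-node mesh used in [1]. Although $u_0$ takes values only in $[0.4,0.6]$, every strictly decreasing vector in $(0,1)^{100}$ is the exact vector of nodal values of $u(\cdot,1)$ for some polynomial reaction. By Theorem 1(i), any compact set of such vectors is reached by a single family
$$f(u;p)=p_0(M-u)-p_1u+\sum_{l=2}^Qp_l\,u^{l-1}(M-u),$$
where $p$ ranges over a box with $p_0,p_1\ge0$. This is the form of reaction considered in [1]. An $L^2$-closed enclosure that is valid for all such families must contain every nonincreasing profile with values in $[0,1]$.

**Logistic initial state.** Take $u_0=1.5\sin^2(\pi x/2)$ and $M=1.5$, so that $[a,b]=[0,M]$. The set $\mathcal M[0,M]$ encloses $\mathcal R_\Lambda(1)$ and requires no computation. By Theorem 2, its Hausdorff error is $O(\Lambda^{-1/4}\sqrt{\log\Lambda})$.

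Theorem 2 also limits the accuracy of reduced bases, through the standard argument for transported steps [13]. The steps from $0$ to $M$ at the points $k/(2r)$, $0\le k\le2r$, have $2r$ orthogonal consecutive differences, each of norm $M/\sqrt{2r}$. Any $r$-dimensional subspace $X_r$ misses one of these differences by at least $M/(2\sqrt r)$. Hence
$$\sup_{z\in\mathcal R_\Lambda(1)}\mathrm{dist}_{L^2}(z,X_r)\ge\frac M{4\sqrt r}-E(\Lambda).$$
For $r\le c\sqrt\Lambda/\log\Lambda$, every basis of size $r$ therefore has worst-case error at least $M/(8\sqrt r)$ on $\mathcal R_\Lambda(1)$.

## V. Conclusion

For a nonconstant monotone Lipschitz initial state on an interval, the only restrictions on finitely many values of one later state that hold for all admissible reactions are strict monotonicity and the bounds $0<u<M$. This is true for every horizon and every diffusion coefficient. For nondegenerate initial states and monotone targets within their range, the worst-case approximation error has exponent $-1/4$ in the Lipschitz bound.

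Three questions remain open: whether the logarithm in Theorem 2 can be removed, what the rate is for targets outside $[a,b]$, and which smooth monotone profiles are attained exactly on the whole interval.
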